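# Who Hides Whom: Matching Privacy Bounds for the Shuffle Model with Personalized Randomizers

Claude

*Autonomous unpublished manuscript*

## Abstract

In the shuffle model with personalized privacy, each user picks her own local randomizer, so her central privacy depends on the choices of everyone else. Existing analyses count the users who can imitate her report, or approximate the output by a Gaussian. Both approaches can be wrong by a polynomial factor. We prove upper and lower bounds for each individual user, for arbitrary randomizers on arbitrary message spaces.

Firstly, we express her privacy curve exactly through one swap term per user, and bound each user's contribution by a hypothesis testing error. It follows that any guarantee that survives the corruption of a random 1% of the $n$ users can be certified by terms involving $O(\log(n/\delta))$ users at a time.

Secondly, we identify the users who protect her. They form an *anonymity set*, found by repeatedly discarding users at large effective resistance from her. Her privacy level is the cost of an optimal flow inside this set, up to polylogarithmic factors in the population size and a factor $O(n)$ in $\delta$. The bounds match in this sense whenever overlapping randomizers are well connected, and some such condition is necessary.

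## 1 Introduction

The shuffle model [3, 6] places an anonymizing server between the users and the analyzer. Each user randomizes her data locally, and the analyzer receives the reports in random order. When all users run the same randomizer, the resulting privacy amplification is well understood [2, 7].

Users often want different privacy levels, and then they run different randomizers [4, 12]. Liu, Liu, Xiong, Gu and Chen [11] seek a tight central guarantee in this setting for arbitrary mechanisms. They propose to measure the *confounding effect* of each user on a target user by the error of a hypothesis test, and to add these effects up.

The difficulty is that confounding is not a property of two users. The target's report may be attributed to a second user, whose report is attributed to a third, and so on. Users who share no message with the target can therefore supply almost all of her privacy. A Gaussian approximation of the histogram accounts for such chains, but it also counts chains that the analyzer can resolve. A tight analysis has to decide which users really take part in hiding the target.

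We address this question in two steps. Firstly, we follow the chain of re-attributions between two explanations of the same output. This gives an exact formula for the privacy curve and a valid form of the testing principle of [11]. Secondly, we apply the principle repeatedly. Removing an unhelpful user makes others easier to recognize, so they may be removed in turn. The users who remain determine the target's privacy.

Our contributions are the following.

- **An exact decomposition (Theorem 1).** The privacy curve is an optimum over one swap term per user. The contribution of user $j$ is bounded through the error of testing two copies of $j$ against two copies of the target, inside the rest of the crowd.
- **A complete hierarchy of bounds (Theorem 2).** For all randomizers and inverse-polynomial $\delta$, terms involving $k$ users at a time are tight up to a factor $n^{O(1/k)}$ in the crowd size. The exponent has the optimal order.
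- **A formula for each user's privacy (Theorem 3).** We bound the privacy level from both sides by a flow cost on the anonymity set. There is no dependence on the number of messages, and no common support or spectral gap is assumed.
- **Separations (Section 4).** We exhibit a population with no amplification, although the Gaussian approximation predicts $\epsilon=\tilde O(n^{-1/2})$. Replicating each user polylogarithmically many times makes that prediction a valid guarantee.

## 2 Preliminaries

### 2.1 Central and Local Privacy

A mechanism $M$ is $(\epsilon,\delta)$-DP if $\Pr[M(D)\in E]\le e^\epsilon\Pr[M(D')\in E]+\delta$ for all events $E$ and all datasets that differ in one entry. A randomizer is $\epsilon$-LDP if this holds with $\delta=0$ for any two inputs.

User $i\in\{0,\dots,n\}$ independently sends one report $R_i(x_i)$ in a measurable space $\mathcal Z$. Fix two datasets that differ at user $0$, the *target*. Her report has law $P=P_0$ or $Q$. The other reports have laws $P_1,\dots,P_n$, and this list $\Gamma$ is the *crowd*. These laws are arbitrary.

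We use one symbol for a measure and its density, and write $\|\xi\|=\int|\xi|$. For a measure $\xi$ on vectors of reports, $\bar\xi$ is its average over all permutations of the coordinates. For a list of laws, $[\,\cdot\,]$ is the law of a shuffled independent sample. For $\epsilon\ge0$, the target's privacy curve is

$$\delta_\Gamma(\epsilon)=\big\|([P,\Gamma]-e^\epsilon[Q,\Gamma])_+\big\|=1-\int\min\{[P,\Gamma],\,e^\epsilon[Q,\Gamma]\}.\tag{1}$$

She is *$(\epsilon,\delta)$-private* if this quantity and its counterpart with $P,Q$ exchanged are at most $\delta$. The two curves determine her $f$-DP trade-off function [5]. Adding users to $\Gamma$ is post-processing, so it cannot raise them.

We measure the difficulty of a test by the affinity $\mathrm{BC}(\mu,\nu)=\int\sqrt{\mu\nu}$. If some test has type I and type II errors summing to $e_0$, then $\mathrm{BC}\le\sqrt{2e_0}$.

### 2.2 Amplification by Shuffling

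The blanket [2] and clone [7] methods, and their refinements [17, 18], extract a component that the users' laws have in common. Personalized bounds are given in [4, 11, 12]. Han and Niles-Weed [8] compare two shuffled samples that differ in one law, for families of bounded $\chi^2$ diameter. Shvets [16] obtains the Gaussian limit for one fixed binary-input randomizer with full support on a finite alphabet. His Fisher constant corresponds to the quadratic part of our flow cost on the whole population.

The analysis in [11] uses a testing error $p_i$ as the probability of producing a clone. This step fails for general mechanisms. Let the target send $(u,b)$, where $u$ is uniform on $\{1,2\}$ and $b$ is her bit flipped with probability $1/3$. Let everyone else send $(1,0)$ and $(1,1)$ with probability $1/4$ each, and a dummy message otherwise. The rule of [11] gives $p_i=1/4$, hence about $n/2$ clones. Yet the target is exposed whenever $u=2$, so $\delta_\Gamma(\epsilon)\ge(2-e^\epsilon)/6$ for all $n$. We use no result of [11].

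Several of our tools are borrowed. The injection in Section 3.1 is the alternating-path encoding of Jerrum and Sinclair [10]. Section 3.2 uses the decay of high Efron–Stein degrees under noise [14]. Low-variance linear statistics and shifts along paths are used for perturbed lattices by Holroyd and Soo [9] and by Peres and Sly [15]. The latter also find a phase transition there. Standard facts on electrical networks are in [13].

## 3 Privacy Analysis

We first derive the exact decomposition and the hierarchy that it implies. We then define the anonymity set and show by hypothesis testing that no one outside it matters. Finally, we bound the privacy that the set provides. Each theorem is stated after its derivation.

### 3.1 Confounding Effect of a User

Let $\Pi=P_1\otimes\cdots\otimes P_n$, and put

$$\mu_P=P\otimes\Pi,\qquad \mu_Q=Q\otimes\Pi,\qquad \mu_j=P_j\otimes\Pi .$$

Let $T_j$ exchange coordinates $0$ and $j$. It preserves $\mu_j$. A *swap term* of user $j$ is a function $a_j\in L^2(\mu_j)$ with $a_j\circ T_j=-a_j$. Symmetrization annihilates $a_j\mu_j$ and does not increase the mass of a positive part. Hence any swap terms give a privacy bound:

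$$\delta_\Gamma(\epsilon)\le\Big\|\Big(\mu_P-e^\epsilon\mu_Q-\sum_{j=1}^na_j\mu_j\Big)_+\Big\|.\tag{2}$$

We construct swap terms of bounded norm that attain equality.

**Two explanations of one output.** For $y\in\mathcal Z^{n+1}$ and a permutation $\sigma$ of $\{0,\dots,n\}$, write $y_\sigma=(y_{\sigma(0)},\dots,y_{\sigma(n)})$. Set

$$w=\min\{\bar\mu_P,e^\epsilon\bar\mu_Q\},\qquad \kappa=\frac{w}{\bar\mu_P\,\bar\mu_Q},$$

with $\kappa=0$ where $w=0$. Both functions are symmetric, $\int w=1-\delta_\Gamma(\epsilon)$, and $\kappa w\le e^\epsilon$. Let $\mathsf M$ be the measure on triples $(y,\sigma,\sigma')$ with density

$$\kappa(y)\,\mu_P(y_\sigma)\,\mu_Q(y_{\sigma'})\big/((n+1)!)^2 .$$

Its $y$-marginal is $w$.

Let $(0,j_1,\dots,j_s)$ be the cycle of $\sigma'^{-1}\sigma$ through $0$. Put $\sigma_0=\sigma$ and $\sigma_t=\sigma_{t-1}\circ(0\ j_t)$. Then $y_{\sigma_t}=T_{j_t}y_{\sigma_{t-1}}$, and $\sigma_s$ equals $\sigma'$ on the cycle and $\sigma$ off it.

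Let $\alpha$ and $\beta$ be the images of $\mathsf M$ under $y_\sigma$ and $y_{\sigma_s}$. Exchanging the values of $\sigma$ and $\sigma'$ off the cycle is an involution that preserves $\mathsf M$. So $\beta$ is also the image of $\mathsf M$ under $y_{\sigma'}$, and

$$\alpha=\kappa\bar\mu_Q\,\mu_P\le\mu_P,\qquad \beta=\kappa\bar\mu_P\,\mu_Q\le e^\epsilon\mu_Q.\tag{3}$$

Restrict $\mathsf M$ to the event that $j=j_t$ for some $t$, and let $\zeta_j$ be the image of this restriction under $y_{\sigma_{t-1}}$. Telescoping along the cycle gives

$$\alpha-\beta=\sum_{j=1}^n(\zeta_j-T_j\zeta_j).\tag{4}$$

**Cutting the cycle at user $j$.** Suppose $j=j_t$, and put $\pi=\sigma_{t-1}$. Define $\pi'$ by the last row of this table.

| | $0$ | $j$ | $i\in\{j_1,\dots,j_{t-1}\}$ | other $i$ |
|---|---|---|---|---|
| $\pi$ | $\sigma'(j)$ | $\sigma(j)$ | $\sigma'(i)$ | $\sigma(i)$ |
| $\pi'$ | $\sigma(0)$ | $\sigma'(0)$ | $\sigma(i)$ | $\sigma'(i)$ |

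The map $\pi'$ is a permutation, since it takes the same set of values as $\sigma'$ on $\{0,j_1,\dots,j_t\}$. The cycle of $\pi^{-1}\pi'$ through $0$ is $(0,j_1,\dots,j_{t-1})$. Thus, for fixed $j$, the pair $(\pi,\pi')$ determines $(\sigma,\sigma')$.

Let $\nu_j$ be the product law with $P$ in coordinate $0$, $Q$ in coordinate $j$, and $P_i$ elsewhere. The table shows that

$$\mu_P(y_\sigma)\,\mu_Q(y_{\sigma'})=\mu_j(y_\pi)\,\nu_j(y_{\pi'}).$$

Summing over all pairs $(\pi,\pi')$, we obtain $\zeta_j=h_j\mu_j$ with $0\le h_j\le\kappa\bar\nu_j$. Also $\bar\zeta_j\le w$, because $w$ is the $y$-marginal of $\mathsf M$. Therefore

$$\int h_j^2\,d\mu_j\le\int\kappa\bar\nu_j\,d\zeta_j\le\int\kappa w\,\bar\nu_j\le e^\epsilon,\tag{5}$$

$$\|\zeta_j\|\le\int\min\{w,\ \kappa\bar\nu_j\bar\mu_j\}\le\int\sqrt{\kappa w\,\bar\nu_j\bar\mu_j}\le e^{\epsilon/2}\,\mathrm{BC}(\bar\mu_j,\bar\nu_j).\tag{6}$$

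**Consequences.** Take $a_j=h_j-h_j\circ T_j$. Since $h_j\ge0$, (5) gives $\|a_j\|_{L^2(\mu_j)}^2\le2e^\epsilon$. By (4), the measure inside (2) is $(\mu_P-\alpha)-(e^\epsilon\mu_Q-\beta)$. By (3), its positive part has mass at most $1-\|\alpha\|=\delta_\Gamma(\epsilon)$.

Next, restrict $\mathsf M$ to the event that $j$ is not on the cycle, and delete coordinate $j$ from $y_\sigma$ and $y_{\sigma_s}$. Here $\sigma(j)=\sigma_s(j)$, so the two shortened vectors are rearrangements of each other. Their common symmetrized image has mass $1-\delta_\Gamma(\epsilon)-\|\zeta_j\|$. By (3) it lies below both $[P,\Gamma-j]$ and $e^\epsilon[Q,\Gamma-j]$, where $\Gamma-j$ is the crowd without $j$. With (1) and (6), this proves the following.

**Theorem 1 (Confounding effect).** *Let $P,Q,P_1,\dots,P_n$ be arbitrary and $\epsilon\ge0$.*

*(a) Equality holds in (2) for some swap terms with $\|a_j\|^2_{L^2(\mu_j)}\le2e^\epsilon$ for all $j$.*

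*(b) For every user $j\ge1$,*

$$0\le\delta_{\Gamma-j}(\epsilon)-\delta_\Gamma(\epsilon)\le e^{\epsilon/2}\,\mathrm{BC}\big([P_j,P_j,\Gamma-j],\ [P,Q,\Gamma-j]\big).$$

A testing error therefore does control the confounding effect. It is an upper bound on that effect, and the test must be run on the shuffled crowd.

### 3.2 Quantifying Privacy with Few Users at a Time

A swap term $a_j$ has *order $k$* if it is a sum of square-integrable functions, each depending on $z_0$, $z_j$ and at most $k-1$ other reports. Let $\delta^{[k]}(\epsilon)$ be the infimum of the right side of (2) over such terms. For finite $\mathcal Z$, this is a convex problem in $(n|\mathcal Z|)^{O(k)}$ variables.

We compare it with privacy under corruptions, in the spirit of robust shuffle privacy [1]. Let $U$ contain each crowd member independently with probability $\rho$, and put $\delta^\rho(\epsilon)=\mathbb E\,\delta_U(\epsilon)$. This is the exact curve when the analyzer learns $U$ and the reports of the crowd members outside it.

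For each $U$, take the swap terms $a_j^U$ of Theorem 1(a) for the crowd $U$, and set $a_j^U=0$ for $j\notin U$. Viewed as functions of all coordinates, they give the value $\delta_U(\epsilon)$ in (2). By convexity, the averages $a_j=\mathbb E\,a_j^U$ give at most $\delta^\rho(\epsilon)$.

Keep $(z_0,z_j)$ fixed and take the orthogonal Efron–Stein decomposition $a_j^U=\sum_Sa^U_{j,S}$ in the other coordinates. Each component is again a swap term, and it vanishes unless $S\cup\{j\}\subseteq U$. By Cauchy–Schwarz,

$$\sum_{|S|\ge k}\big\|\mathbb E\,a^U_{j,S}\big\|_2^2\le\sum_{|S|\ge k}\rho^{|S|+1}\,\mathbb E\big\|a^U_{j,S}\big\|_2^2\le2e^\epsilon\rho^{k+1}.$$

Discarding these components leaves terms of order $k$. For each $j$, this changes the right side of (2) by at most $\sqrt{2e^\epsilon\rho^{k+1}}$.

**Theorem 2 (Completeness of low-order bounds).** *For arbitrary $P,Q,P_1,\dots,P_n$, all $\epsilon\ge0$, $k\ge1$ and $\rho\in(0,1)$,*

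$$\delta_\Gamma(\epsilon)\ \le\ \delta^{[k]}(\epsilon)\ \le\ \delta^\rho(\epsilon)+n\sqrt{2e^\epsilon\rho^{k+1}}.$$

Let $\epsilon\le1$. For $\rho=0.99$, the last term is at most $\delta$ for some $k=O(\log(n/\delta))$. For a given $k$, it is at most $\delta$ for some $\rho=(n/\delta)^{-O(1/k)}$. Taking suprema over neighboring datasets gives the same statement for worst-case DP.

### 3.3 Finding the Anonymity Set with Hypothesis Testing

From now on $P_0,\dots,P_n$ are *types*, with $m\ge1$ users of each type. The target is one of the users of type $0$. The case $m=1$ is the previous setting. Fix $\delta\in(0,1)$, and put

$$N=m(n+1),\qquad \ell=\ln(8N/\delta)\ge2 .$$

#### 3.3.1 The Anonymity Set

A set $S$ of types defines an electrical network with conductances

$$\omega^S_{il}=\int\frac{P_iP_l}{\sum_{u\in S}P_u}.$$

The energy of a voltage $c\in\mathbb R^S$ is

$$\mathcal E_S(c)=\sum_{\{i,l\}\subseteq S}\omega^S_{il}(c_i-c_l)^2=\min_f\sum_{i\in S}\int(f-c_i)^2\,dP_i.\tag{7}$$

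The second equality follows by pointwise minimization. The minimizer is $f_c=\sum_{i\in S}c_iP_i/\sum_{i\in S}P_i$, which we set to $0$ where the denominator vanishes.

Let $\Omega_S(i,l)=\sup_c\,(c_i-c_l)^2/\mathcal E_S(c)$ be the effective resistance. It satisfies the triangle inequality. By the last expression in (7), it does not increase when $S$ grows.

**Definition 1 (Anonymity set).** $A_i(r)$ is the largest set $S\ni i$ such that $\Omega_S(i,l)\le r$ for all $l\in S$. We write $A(r)=A_0(r)$.

Such sets are closed under unions, so the largest exists. To find it, start from all types. Repeatedly delete a type $l$ with $\Omega_S(i,l)>r$ and recompute the network. By monotonicity, no member of $A_i(r)$ is ever deleted.

Let $\theta$ be the least number such that $l\in A_i(\theta)$ whenever $P_i$ and $P_l$ are not mutually singular. Taking $S=\{i,l\}$ shows that $\theta\le1/\tau$, where $\tau$ is the smallest nonzero overlap $\int P_iP_l/(P_i+P_l)$. For example, $\theta=O(1)$ in both of these cases:

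- scalar Laplace or Gaussian mechanisms on bounded data, with personalized scales in a fixed compact subset of $(0,\infty)$;
- randomized response with bounded budgets, on personal message sets of bounded size that intersect in any pattern.

Tiny overlaps are also allowed, provided that other users bridge them.

#### 3.3.2 Hypothesis Testing on the Remaining Users

Let $\epsilon\le1$, and put

$$r=16\ell(m+\ell\theta),\qquad r^+=17\ell(m+\ell\theta)\ge r+\theta .$$

For a set $S$ of types, let $S'=\bigcup_{i\in S}A_i(\theta)\supseteq S$. Start with $S$ equal to all types. While some $j\in S$ has $\Omega_{S'}(0,j)>r$, delete the users of type $j$ one by one, remove $j$ from $S$, and update $S'$. When this stops, the triangle inequality gives $\Omega_{S'}(0,l)\le r+\theta$ for all $l\in S'$. Hence the final set satisfies $S\subseteq S'\subseteq A(r^+)$.

Consider one deletion. Since $\Omega_{S'}(0,j)>r$, there is $c:S'\to[0,1]$ with $c_0=0$, $c_j=1$ and $\mathcal E_{S'}(c)\le1/r$. If $i,l\in S$ are not mutually singular, then $\Omega_{S'}(i,l)\le\theta$, so $|c_i-c_l|\le\sqrt{\theta/r}\le1/(4\ell)$.

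Let $f=f_c$ be computed on $S$. At $P_i$-almost every point, $f$ is an average of values $c_l$ over types $l$ that are not singular to $i$. Thus $0\le f\le1$ everywhere, and

$$|f-c_i|\le\frac1{4\ell}\quad P_i\text{-a.s. for }i\in S,\qquad\sum_{i\in S}\int(f-c_i)^2\,dP_i\le\frac1r .$$

We test with the statistic $F(y)=4\ell\sum_uf(y_u)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\int e^{4\ell f}dP_i\int e^{-4\ell f}dP_i\le\exp\Big(32\ell^2\int(f-c_i)^2dP_i\Big).$$

Let $\Gamma'$ be the current crowd without the user being deleted. It has at most $m$ users of each type in $S$. By Cauchy–Schwarz,

$$
\begin{aligned}
\mathrm{BC}\big([P_j,P_j,\Gamma'],[P,Q,\Gamma']\big)^2
&\le\mathbb E_{[P_j,P_j,\Gamma']}e^{-F}\cdot\mathbb E_{[P,Q,\Gamma']}e^{F}\\
&\le e^{2(1-4\ell)}\cdot e\cdot e^{4\ell}\cdot e^{32\ell^2m/r}\ \le\ e^{3-2\ell}.
\end{aligned}
$$

The four factors come from the two copies of $P_j$, from $P$, from $Q$, and from $\Gamma'$.

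By Theorem 1(b), each deletion raises either privacy curve by at most $e^{2-\ell}$. There are at most $N$ deletions, and $Ne^{2-\ell}\le\delta$. Restoring the deleted users whose types lie in $A(r^+)$ cannot raise the curves. So **restricting the population to $A(r^+)$ raises each curve by at most $\delta$.**

### 3.4 Privacy Amplification on the Anonymity Set

**Definition 2 (Flow cost).** An *$\eta$-flow* on $S$ is a family of functions $(g_i)_{i\in S}$ with

$$\int g_i\,dP_i=0,\qquad\Big\|Q-P-m\sum_{i\in S}g_iP_i\Big\|\le\eta .$$

Its cost is

$$\max\Big\{\Big(m\sum_{i\in S}\int g_i^2\,dP_i\Big)^{1/2},\ \max_{i\in S}\|g_i\|_{L^\infty(P_i)}\Big\}.$$

Let $\Phi_{m,\eta}(S)$ be the minimum cost, or $\infty$ if there is no flow. A finite minimum is attained, by weak compactness.

This convex problem involves only functions of a single report.

#### 3.4.1 From Privacy to a Flow

Suppose the target is $(\epsilon,\delta)$-private with $\epsilon\le1$. By Section 3.3.2, she is $(\epsilon,2\delta)$-private in the population restricted to $A(r^+)$. Let $\mu$ and $\nu$ be the shuffled laws of that population under $P$ and $Q$.

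Let $V$ be the ratio $\nu/\mu$ clipped to $[e^{-\epsilon},e^\epsilon]$. The positive and negative parts of $\nu-V\mu$ each have mass at most $2\delta$. In particular $|\mathbb E_\mu V-1|\le2\delta$. With $W=V-\mathbb E_\mu V$, we get

$$\nu-\mu=W\mu+\xi,\qquad\|\xi\|\le6\delta,\qquad|W|\le e^\epsilon-e^{-\epsilon}\le3\epsilon .$$

View the symmetric function $W$ as a function of the independent reports $Z_u$, with the target using $P$. Put $g_i(z)=\mathbb E[W\mid Z_u=z]$ for any user $u$ of type $i$. These functions are centered and bounded by $3\epsilon$. Bessel's inequality gives $m\sum_i\int g_i^2dP_i\le\mathbb EW^2\le9\epsilon^2$.

For any $f$ with $|f|\le1$, integrate $\sum_uf(y_u)$ against $\nu-\mu$. This yields

$$\Big|\int f\,d(Q-P)-m\sum_i\int fg_i\,dP_i\Big|\le6N\delta .$$

So $(g_i)$ is a $6N\delta$-flow on $A(r^+)$ of cost at most $3\epsilon$.

#### 3.4.2 From a Flow to Privacy

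In this part, let $r=r^-:=m/(100\ell^2)$ and assume $r\ge1$. Put $A=A(r)$. Let $(g_i)$ be an $\eta$-flow on $A$ of cost $\phi\le1/(20\ell)$.

**Flows between types.** For $j\in A\setminus\{0\}$, let $c$ be the voltage of the unit current from $j$ to $0$ in the network on $A$, with $c_0=0$. Then $0\le c\le r$ and $\mathcal E_A(c)\le r$. For $f=f_c$,

$$c_i-\int f\,dP_i=\sum_l\omega^A_{il}(c_i-c_l)=\mathbf 1_{i=j}-\mathbf 1_{i=0},\qquad\sum_{i\in A}(f-c_i)P_i=0 .$$

Hence the centered functions $g^j_i=f-\int f\,dP_i$ satisfy

$$\sum_{i\in A}g_i^jP_i=P_j-P_0,\qquad\sum_{i\in A}\int(g_i^j)^2dP_i\le r,\qquad|g_i^j|\le r.\tag{8}$$

For $j=0$, take $g^0_i=0$.

**Expansion.** Let $s=\lceil20r\ell\rceil$ and $d=\lceil\ell\rceil$, so that $ds\le m/3$. Among the users other than the target, choose disjoint blocks $B_1,\dots,B_d$, each with $s$ users of every type in $A$. Choose a further disjoint block $B_*$ with $m_*=m-1-ds\ge m/2$ users of every type in $A$. Define a row vector $G^*$ and matrices $G^t$ by

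$$G^*_i=\frac m{m_*}\sum_{u\in B_*\text{ of type }i}g_i(z_u),\qquad G^t_{ji}=\frac1s\sum_{u\in B_t\text{ of type }i}g_i^j(z_u).$$

Let $\mu_i$ be the product law of all $N$ reports when the target uses $P_i$. Write $\xi\equiv\xi'$ if $\bar\xi=\bar\xi'$.

For a user $u$ of type $i$, exchanging $z_0$ and $z_u$ turns $g(z_0)\mu_i$ into $g(z_u)\mu_i$. Apply this to the flow $(g_i)$ and to (8). For some $\xi_0$ with $\|\xi_0\|\le\eta$,

$$\mu_Q\equiv\mu_0+\sum_iG_i^*\mu_i+\xi_0,\qquad\psi\mu_j\equiv\psi\mu_0+\sum_i\psi\,G^t_{ji}\,\mu_i .$$

Here $\psi$ is any bounded function that does not depend on $z_0$ or on the reports in $B_t$. Substitute the second relation into the first for $t=1,\dots,d$ in turn. The result is

$$\mu_Q\equiv(1+X)\mu_0+\sum_iK_i\,\mu_i+\xi_0,\tag{9}$$

where

$$K=G^*G^1\cdots G^d,\qquad X=G^*H^1,\qquad H^d=\mathbf 1,\qquad H^t=\mathbf 1+G^tH^{t+1}.$$

**Second moments.** Within a row of $G^t$, the entries are independent and centered, and their variances sum to at most $r/s\le1/40$. The same holds for $G^*$, with sum at most $2\phi^2$. Different blocks are independent. Induction from the last block gives

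$$\mathbb E\sum_iK_i^2\le2\phi^2\,40^{-d}\le e^{-3\ell},\qquad\mathbb E(H_i^t)^2\le2,\qquad\mathbb EX^2\le4\phi^2\le1 .$$

So the middle term of (9) has norm at most $\sqrt N\,e^{-3\ell/2}\le\delta/8$.

**Tails.** Bernstein's inequality states that a sum of independent centered variables, bounded by $b$ and with total variance at most $v$, exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2v+2bx/3))$.

Condition on the blocks after $B_t$, and suppose $\max_i|H_i^{t+1}|\le2$. Then $H_j^t-1$ is such a sum, with $v=4r/s$ and $b=2r/s$. Hence $|H_j^t|>2$ has conditional probability at most $2e^{-s/(10r)}\le2e^{-2\ell}$.

Likewise, if $\max_i|H^1_i|\le2$, then $X$ is conditionally such a sum, with $v=8\phi^2$ and $b=4\phi$. For $x=10\ell\phi$, the event $|X|>x$ then has conditional probability at most $2e^{-2\ell}$.

A union bound gives $\Pr[|X|>x]\le2Ne^{-2\ell}\le\delta^2/32$. By Cauchy–Schwarz, $\mathbb E\,|X|\mathbf 1_{|X|>x}\le\delta/4$.

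Move this part of $X$ into the error term and symmetrize (9). For some $\xi$ with $\|\xi\|\le\eta+\delta/2$,

$$(1-x)\,\bar\mu_0\le\bar\mu_Q-\xi\le(1+x)\,\bar\mu_0 .$$

Since $x\le1/2$, we have $1/(1-x)\le\min\{2,e^{2x}\}$. The target is therefore $(2x,\,2\eta+\delta)$-private. Together with Sections 3.3.2 and 3.4.1, this proves the main theorem.

**Theorem 3 (Matching privacy bounds).** *Let $P_0,\dots,P_n,Q$ be arbitrary laws, with $m$ users of each type, and let $\delta\in(0,1)$. Put*

$$N=m(n+1),\qquad \ell=\ln\frac{8N}{\delta},\qquad r^-=\frac m{100\ell^2},\qquad r^+=17\ell(m+\ell\theta).$$

*(a) For $\epsilon\le1$, deleting all users whose type is outside $A(r^+)$ raises each of the target's two privacy curves by at most $\delta$.*

*(b) If the target is $(\epsilon,\delta)$-private with $\epsilon\le1$, then*

$$\epsilon\ \ge\ \tfrac13\,\Phi_{m,\,6N\delta}\big(A(r^+)\big).$$

*(c) If $r^-\ge1$, then for every $\eta\ge0$ the target is $(\epsilon,\,2\eta+\delta)$-private with*

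$$\epsilon\ =\ 20\,\ell\;\Phi_{m,\eta}\big(A(r^-)\big),$$

*provided that this number is at most $1$.*

When $\theta\le m$, the two radii differ by a factor $O(\ell^4)$. If they give the same anonymity set, (b) and (c) determine $\epsilon$ up to a factor $O(\ell)$, with a factor $O(N)$ in $\delta$. Otherwise the gap is closed by enlarging the population. Dividing a flow by $m$ shows that $\Phi_{m,\eta}\le\Phi_{1,\eta}/\sqrt m$, and $\Phi$ does not increase when the set grows. This gives the following statement for populations in which all users may differ.

**Corollary 1 (One number per user).** *Take $m=1$, $\eta=6N\delta$ and $\Phi=\Phi_{1,\eta}(A(r^+))$. If the target is $(\epsilon,\delta)$-private, then $\epsilon\ge\min\{1,\Phi/3\}$. Conversely, if $\Phi\le3$, she is $(\Phi/3,\,2\eta+\delta)$-private once every type has*

$$C\,(1+\theta)\,\ln^4\!\big(N(2+\theta)/\delta\big)$$

*users, where $C$ is an absolute constant.*

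**Worst-case datasets.** Suppose the users of type $i$ run an $\epsilon_i$-LDP randomizer, and $P_i$ is its law on one fixed input. Put $\gamma=e^{-\max_i\epsilon_i}$ and $m'=\lfloor\gamma(m-1)/2\rfloor$. On any dataset, each crowd member's law is a mixture that gives weight $\gamma$ to her $P_i$. If $m'$ meets the size condition in (c), a Chernoff bound shows that every type has at least $m'$ such samples, except with probability $\delta$. So (c), with $m'$ in place of $m$ and one extra $\delta$, holds for all inputs of the other users. Part (b) is already a lower bound for the worst case.

## 4 Results on Explicit Populations

We use one exactly solvable family to show that the main features of the theorems are necessary.

**Setting.** Join two vertices $a,b$ by $M$ internally disjoint paths of odd length $L\ge3$. The messages are the vertices. Each edge is a type that reports a uniformly random endpoint, so $n=ML$. The target runs randomized response, with $P=(2/3,1/3)$ and $Q=(1/3,2/3)$ on $(a,b)$. Her curve without shuffling is $(2-e^\epsilon)/3$ for $\epsilon\le\ln2$. All nonzero overlaps are at least $1/5$, so $\theta\le5$. Asymptotic values of $\epsilon$ below refer to $\delta=n^{-2}$.

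Let $m=1$, and number the vertices of a path $0,\dots,L$ from $a$ to $b$. Put $x_t=1$ if edge $t$ reports vertex $t$, and $x_t=0$ if it reports $t-1$. The counts at the interior vertices reveal exactly the differences $x_t-x_{t+1}$. They determine all reports on the path unless all $x_t$ are equal. In that case the path acts as one fair coin on $\{a,b\}$.

If each crowd member is honest with probability $\rho$, the target is therefore hidden among a known number

$$J\sim\mathrm{Bin}\big(M,\ 2(\rho/2)^L\big)\tag{10}$$

of fair coins. For large $J$, standard binomial estimates (cf. [7]) give $\epsilon=\tilde\Theta(J^{-1/2})$.

**The anonymity set cannot be replaced by the whole population.** Let $L$ be the least odd integer that is at least $2\log_2M+1$. On every edge, set $g=2/(3Mm)$ at the endpoint nearer $b$ and $g=-2/(3Mm)$ at the other endpoint. This is an exact flow of cost $\frac23\sqrt{L/(Mm)}$.

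Take $m=1$. By Cauchy–Schwarz, changing the target's bit moves any additive statistic of the reports by at most $\frac23\sqrt{L/M}=\tilde O(n^{-1/2})$ standard deviations. A Gaussian approximation thus predicts nearly full amplification. But (10) with $\rho=1$ gives $\Pr[J>0]\le1/M$. So $\delta_\Gamma(\epsilon)\ge(1-1/M)(2-e^\epsilon)/3$, and there is essentially no amplification.

On the other hand, $A(5L)$ contains every type. For $m\ge500L\ell^2$, which holds for some $m=O(\log^3n)$, Theorem 3(c) gives $\epsilon\le M^{-1/2}$. A polylogarithmic increase in the population thus improves $\epsilon$ by a factor $n^{1/2-o(1)}$. Counting direct clones cannot detect this, since no edge type can report both $a$ and $b$.

**The trade-off in Theorem 2 is optimal.** Let $m=1$ and $L=2k+1<\frac12\log_2M$. For $\rho=2M^{-1/(2L)}$, (10) has mean $2\sqrt M$. Thus the target has $\epsilon=\tilde O(n^{-1/4})$ even when only a fraction $\rho=2n^{-\Theta(1/k)}$ of the crowd is honest. We show that order $k$ certifies no amplification, even on the full crowd.

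Define a function $F$ of the unshuffled reports. If $z_0$ is vertex $v$ of a path, use the variables $x_t$ of that path and set

$$
F=\begin{cases}
\mathbf 1\big[x_{v+1}=\dots=x_k=1\text{ and }\sum_{t\le v}x_t\text{ is odd}\big],&v\le k,\\[3pt]
1-\mathbf 1\big[x_{k+2}=\dots=x_v=0\text{ and }\sum_{t>v}(1-x_t)\text{ is odd}\big],&v\ge k+1.
\end{cases}
$$

Then $F=0$ when $z_0=a$, and $F=1$ when $z_0=b$.

The only nontrivial swap with edge $t$ exchanges the states $(v,x_t)=(t-1,1)$ and $(t,0)$. For $t\ne k+1$, it preserves $F$. For $t=k+1$, it changes $F$ by $\pm\frac12(\chi+\chi')$, where $\chi$ and $\chi'$ are $\pm1$-valued parities of the $k$ fair bits on either side. Both parities are orthogonal to every function of $z_0$, the report of edge $t$, and at most $k-1$ other reports. Hence every swap term of order $k$ satisfies

$$\int Fa_j\,d\mu_j=\tfrac12\int(F-F\circ T_j)\,a_j\,d\mu_j=0 .$$

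Integrating $1-F$ against the measure in (2) gives $\delta^{[k]}(\epsilon)\ge(2-e^\epsilon)/3$, which is the curve without shuffling.

**Some dependence on $\theta$ is necessary.** Let $m=1$, $L=3$ and $\rho=M^{-1/4}$. Let each edge user send a dummy message of her own with probability $1-\rho$. Formula (10) still applies, so $\epsilon=\tilde\Theta(M^{-1/8})$.

By symmetry, $A(r)$ contains either every path or no complete path. In the first case, the flow above divided by $\rho$ has cost $O(M^{-3/8})$. In the second case, some indicator function separates $a$ from $b$ and is constant on the support of every edge type in $A(r)$. Testing the flow condition against it gives $\Phi_{1,\eta}\ge2/3-2\eta$. So no radius yields the true privacy level for this population. Theorem 2 still applies to it.

## 5 Conclusion

For arbitrary personalized randomizers, the privacy curve after shuffling has an exact decomposition into swap terms. Terms of logarithmic order capture every guarantee that is robust to a constant rate of random corruptions. When overlapping randomizers are well connected, each user's privacy is given by a flow on her anonymity set, up to polylogarithmic factors in the population size and a linear factor in $\delta$.

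The results concern non-adaptive protocols with one message per user, and the constants are not optimized. Two questions remain open: whether Theorem 3(c) holds without its dependence on $\log N$, and whether a comparably simple formula exists when $\theta$ is large.
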